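\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\arabic*.}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\nk}[1]{\|#1\|_{n,\kappa}}
\newcommand{\ns}[1]{\|#1\|_{n,*}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }

\title[Posterior Consistency for Identified Sets]{Posterior Consistency for Identified Sets without Hemicontinuity, Separation, or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

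\begin{abstract}
Tamer and Walker (2026) prove Hausdorff consistency of a nonparametric posterior for the identified set of a discrete response model. They assume that the criterion is well separated, that it converges uniformly, and that the identified set is lower hemicontinuous. This paper removes all three conditions by reporting a shrinking level set of a kernel criterion in place of its zero set. Some change is needed, because the zero set can be empty with posterior probability one in a correctly specified model. Under their Gaussian process priors, the resulting posterior is almost surely consistent at every measurable choice probability and every covariate distribution, provided the model's restrictions are convex in the choice probabilities. This covers moment inequalities, moment equalities, and sign restrictions. Convexity is also necessary: without it, no estimator is consistent everywhere. For multinomial logit Gaussian process priors, an inequality that holds for every data set gives a deterministic level of order $\sqrt{\log n/n}$. Finally, an explicit perturbation of the prior, paired with a multiscale criterion, gives adaptive contraction rates that are minimax optimal over H\"older classes of exponent at most one.
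\end{abstract}
\maketitle

\section{Introduction}

\subsection{Overview.}
A partially identified discrete response model restricts the conditional probability mass function (PMF) $p$ of an outcome $Y$ given covariates $X$. Its identified set has the form $\Gamma_I(p)=\{\gamma: f(X,p(X),\gamma)\ge 0\text{ a.s.}\}$, where $f$ is known. Tamer and Walker (2026), henceforth TW, place a nonparametric prior on $p$. They report the induced posterior for the set $\Gamma_{n,I}(p)$ of parameters that satisfy the restrictions at the observed covariates.

Their main result, Theorem 4, is that this posterior concentrates around $\Gamma_{n,I}(p_0)$, where $p_0$ is the true PMF. Besides concentration of the posterior for $p$, it requires a well-separated criterion (their Assumption 5.2(b)), uniform convergence of the criterion (6.2), and lower hemicontinuity of $p\mapsto\Gamma_{n,I}(p)$ (6.3). Their low-level conditions include concavity in $\gamma$, a Slater point, smoothness of $p_0$ above half the covariate dimension, a covariate density bounded away from zero, and a truncated Gaussian process (GP) prior. These conditions bind in both of their leading examples.

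\begin{example}[Conditional Moment Inequalities]\label{ex:cmi}
Here $f_j(x,q,\gamma)=g_j(x,\gamma)'q$, where $q$ is a vector of choice probabilities. Many such models contain equalities. In the entry game of Tamer (2003), for instance, $\gamma$ determines the probability that no firm enters. No Slater point then exists, and Proposition \ref{prop:fail} shows that the conclusion of TW's theorem fails.
\end{example}

\begin{example}[Sign Restrictions]\label{ex:sign}
The models of Manski (1985) and Khan, Ponomareva and Tamer (2023) impose implications of the form $a_j'p(x)>b_j\Rightarrow c_j(x,\gamma)\ge0$, so $f$ jumps in $p$. TW verify uniform convergence when the posterior error is smaller than the distance of every $p_0(x_i)$ from the thresholds. That distance is of order $1/n$ if $a_j'p_0(X)$ has a positive continuous density at $b_j$.
\end{example}

This paper determines exactly when consistency can hold with no conditions on the data-generating process (DGP). We measure the distance from a posterior draw to the PMFs compatible with $\gamma$ in a kernel norm. We then report the parameters for which this distance is at most a slack $t_n\to0$. There are four main results.

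First, Theorem \ref{thm:main} finds the almost sure limit of this posterior in every model with closed restrictions. In \emph{convex} models, which include both examples, the limit is the identified set. The only requirement on the prior is that $p_0$ lie in its Kullback--Leibler support. TW's Mat\'ern priors, untruncated, meet it for every measurable $p_0$ and every covariate distribution. The identified set may be empty, disconnected, or without interior.

Second, Theorem \ref{thm:stein} shows that draws from a multinomial logit GP posterior lie within $O(n^{-1/2})$ of the observed outcomes in the kernel norm, whatever those outcomes are. The slack can therefore be fixed in advance at order $\sqrt{\log n/n}$.

Third, Theorem \ref{thm:iff} shows that convexity cannot be weakened. Given a model and a covariate distribution, the GP posterior is consistent at every $p_0$ if and only if some estimator is, and this happens if and only if the model is convex.

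Fourth, Theorems \ref{thm:rate} and \ref{thm:lower} strengthen consistency to rates for moment inequalities. A single explicit perturbation of TW's prior attains the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$ for every H\"older exponent $\beta\le1$, where $d$ is the covariate dimension. It attains $(\log n/n)^{1/3}$ in Manski's model for any $d$. Under a shape condition, it is optimal up to a logarithm at each fixed $p_0$ among procedures that are valid for all DGPs.

The scope of these results has limits. For the unrelaxed set, we remove the separation and uniform convergence conditions but keep hemicontinuity. In nonconvex models, TW's theorem can apply at smooth $p_0$ where ours yields only an outer set. For stick-breaking priors with three or more outcomes, our slack is computed from the posterior and the data.

\subsection{Literature.}
The closest work is TW, which builds on Kline and Tamer (2016). Related Bayesian results in Liao and Simoni (2019) and Giacomini and Kitagawa (2021) also rely on continuity of the identified set in the reduced form. Shrinking level sets are due to Manski and Tamer (2002) and Chernozhukov, Hong and Tamer (2007). TW's Proposition 11 uses them for pseudo-identified sets. It assumes a weak sharp minimum and a slack that dominates an unknown convergence rate, and we need neither.

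For moment inequalities, frequentist methods based on rich instrument classes already avoid smoothness assumptions (Andrews and Shi, 2013; Armstrong, 2014). The norm in Section \ref{sec:ext} is a version of Armstrong's variance-weighted statistic, and he obtained the H\"older rates for a frequentist set estimator. Related lower bounds appear in Chetverikov (2018), and the cube-root rate goes back to Kim and Pollard (1990). The new element in that section is that an explicit posterior attains these rates with finite-sample guarantees. Khan, Komarova and Nekipelov (2026) study a different failure of consistency, caused by ties under discrete covariates.

Several tools are borrowed. The kernel norm is that of kernel conditional moment tests (Muandet, Jitkrittum and K\"ubler, 2020), and Proposition \ref{prop:kl} adapts the argument of Schwartz (1965). Convexification under atomless distributions is familiar from Beresteanu, Molchanov and Molinari (2011). Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994), and Boeken et al.\ (2026) use Baire's theorem in this way for conditional independence.

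Vovk (2007) obtains root-$n$ kernel calibration on every data sequence for a non-Bayesian forecaster. B{\l}asiok et al.\ (2024) use the principle that a predictor is calibrated if simple corrections cannot improve it. Shifts of the prior are standard in semiparametric Bayesian theory (Castillo and Rousseau, 2015). We are not aware of earlier versions of the posterior inequalities \eqref{eq:stein} and \eqref{eq:tilt}, or of the characterization in Theorem \ref{thm:iff}.

\subsection{Outline.}
Section \ref{sec:frame} sets up the model and the criterion, and Section \ref{sec:gp} describes the priors. Section \ref{sec:cons} contains the consistency theorem and its converse. Section \ref{sec:ext} treats rates, and Section \ref{sec:conc} concludes. The Appendix collects the proofs.

\section{Bayesian Inference Framework}\label{sec:frame}

\subsection{Sampling Model and Identified Sets.}
Let $\Delta\subset\mathbb R^K$ be the probability simplex, and code the outcome as one of its vertices $e_1,\dots,e_K$. Covariates lie in a Borel set $\mathcal X\subseteq\mathbb R^d$. A PMF is any Borel map $p:\mathcal X\to\Delta$. We write $|\cdot|$ for the Euclidean norm.

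\begin{assumption}[DGP]\label{as:dgp}
The pairs $(Y_i,X_i)$ are i.i.d., with $X_i\sim P_X$ and $E[Y_i|X_i]=p_0(X_i)$.
\end{assumption}

\begin{assumption}[Model]\label{as:model}
The set $\Gamma\subset\mathbb R^{d_\gamma}$ is compact, $f:\mathcal X\times\Delta\times\Gamma\to\mathbb R^{d_f}$ is Borel, and $\{(q,\gamma):f(x,q,\gamma)\ge0\}$ is closed for every $x$.
\end{assumption}

Assumption \ref{as:dgp} restricts neither $P_X$ nor $p_0$, and Assumption \ref{as:model} allows $f$ to be discontinuous.

The likelihood is $L_n(p)=\prod_{i\le n}Y_i'p(x_i)$. A prior $\Pi$ is the law of a jointly measurable random PMF that gives every sample positive marginal likelihood. Its posterior is $\Pi_n(\cdot|Y^{(n)})$. The true law of the outcomes given the covariates is $P_0^{(n)}$.

Define the \emph{acceptance set} $C(x,\gamma)=\{q\in\Delta:f(x,q,\gamma)\ge0\}$. The conditional and population identified sets are
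\begin{align*}
\Gamma_{n,I}(p)&=\{\gamma\in\Gamma:p(x_i)\in C(x_i,\gamma)\text{ for all }i\le n\},\\
\Gamma_I(p)&=\{\gamma\in\Gamma:p(X)\in C(X,\gamma)\text{ a.s.}\}.
\end{align*}
Let $\bar C(x,\gamma)$ equal $C(x,\gamma)$ if $x$ is an atom of $P_X$, and $\conv C(x,\gamma)$ otherwise. The \emph{convexified identified set} is
\[
\bar\Gamma_I(p)=\{\gamma\in\Gamma:p(X)\in\bar C(X,\gamma)\text{ a.s.}\}.
\]

\begin{definition}
The model is \emph{convex} under $P_X$ if $\bar C(X,\gamma)=C(X,\gamma)$ a.s.\ for every $\gamma$ such that $C(X,\gamma)\ne\emptyset$ a.s.
\end{definition}

In a convex model, $\bar\Gamma_I(p)=\Gamma_I(p)$ for all $p$. The definition concerns convexity in the choice probabilities and does not restrict how $\gamma$ enters.

Distances to the empty set are infinite, except that the Hausdorff distance satisfies $\dH(\emptyset,\emptyset)=0$. Hausdorff consistency thus includes detection of misspecification.

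\subsection{A Kernel Criterion.}
Call a bounded continuous covariance function $\kappa$ on $\mathbb R^d$ \emph{nondegenerate} if $\iint\kappa\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. Mat\'ern and squared exponential kernels are nondegenerate, since their spectral densities are positive. Fix a nondegenerate $\kappa$ with $\kappa(x,x)\le1$. For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^K$, let
\[
\nk{v}^2=\frac1{n^2}\sum_{i,j\le n}\kappa(x_i,x_j)\,v_i'v_j .
\]
Inside this seminorm, $p$ stands for $(p(x_i))_{i\le n}$ and $Y$ for $(Y_i)_{i\le n}$. With $\min\emptyset=\infty$, define
\begin{equation}\label{eq:crit}
\begin{aligned}
Q_n(\gamma,p)&=\min\{\nk{p-\tilde p}:\tilde p\text{ is a PMF with }\gamma\in\Gamma_{n,I}(\tilde p)\},\\
\Gamma^t_{n,I}(p)&=\{\gamma\in\Gamma:Q_n(\gamma,p)\le t\}.
\end{aligned}
\end{equation}
By Assumption \ref{as:model} and compactness of $\Delta^n$, the minimum is attained when finite, and $Q_n(\cdot,p)$ is lower semicontinuous. The triangle inequality gives
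\begin{equation}\label{eq:lip}
Q_n(\gamma,p)\le Q_n(\gamma,\tilde p)+\nk{p-\tilde p}\quad\text{for all }\gamma,\ p,\ \tilde p.
\end{equation}
It follows that $\Gamma^t_{n,I}$ is a random closed set. Nondegeneracy gives $\Gamma^0_{n,I}=\Gamma_{n,I}$, so the criterion discards no identifying information.

\subsection{Examples.}
\setcounter{example}{0}
\begin{example}[Continued]
Assumption \ref{as:model} holds if $\Gamma$ is compact and each $g_j$ is Borel and continuous in $\gamma$. The acceptance sets are polytopes. Hence the model is convex under every $P_X$, and $Q_n^2$ is the value of a convex quadratic program.
\end{example}

\begin{example}[Continued]
The $j$th restriction says that $a_j'q\le b_j$ or $c_j(x,\gamma)\ge0$. This condition is closed when $c_j$ is continuous in $\gamma$. It is equivalent to the moment inequality $\mathbf 1\{c_j(x,\gamma)<0\}(b_j-a_j'q)\ge0$, so the model is again convex. TW write the premise with a weak inequality. The two versions have the same identified set if $a_j'p_0(X)\neq b_j$ a.s.
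\end{example}

The next result explains the need for a positive slack. Its condition on the prior holds for the GP priors below whenever the $x_i$ are distinct.

\begin{proposition}\label{prop:fail}
Suppose that $q\in C(x,\gamma)$ implies $q_1=m(x,\gamma)$, where $m(x,\cdot)$ is Lipschitz. If $(p_1(x_i))_{i\le n}$ has a Lebesgue density under the prior and $n>d_\gamma$, then $\Pi_n(\Gamma_{n,I}(p)=\emptyset\,|\,Y^{(n)})=1$.
\end{proposition}

\section{Implementation with Gaussian Processes}\label{sec:gp}

\subsection{Two Classes of Priors.}
Let $\Lambda$ be the logistic function. TW's \emph{stick-breaking prior} is the law of
\[
p_k=\Lambda(B_k)\prod_{j<k}(1-\Lambda(B_j))\quad(k<K),\qquad p_K=\prod_{j<K}(1-\Lambda(B_j)),
\]
where the $B_k$ are independent centered GPs. We assume only that their kernels are nondegenerate, and we do not truncate them.

The \emph{multinomial logit prior} is the law of
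\[
p_k=\frac{\exp(B_k)}{\sum_{j\le K}\exp(B_j)},\qquad B_1,\dots,B_K\overset{iid}{\sim}GP(0,\sigma^2\kappa),
\]
where $\sigma>0$ and $\kappa$ is the kernel in \eqref{eq:crit}. For $K=2$, it is the stick-breaking prior with kernel $2\sigma^2\kappa$.

\subsection{Choosing the Slack.}
Define
\[
\hat u_n=\min\{u\ge0:\Pi_n(\nk{p-Y}>u\,|\,Y^{(n)})\le 1/n\},\qquad c_n=\frac{2+\sqrt{2\log n}}{\sqrt n}.
\]
The default slack is $t_n=\hat u_n+c_n$. The number $\hat u_n$ is a posterior quantile of the distance between a draw and the data, so it involves no unknown constants. The posterior for $p$ is unchanged, and TW's sampler applies as it stands. One then computes $\Gamma^{t_n}_{n,I}(p)$ for each draw.

\section{Posterior Consistency for the Identified Set}\label{sec:cons}

\subsection{General Theorem.}
The general result needs one condition on the prior and the slack. Section \ref{sec:verify} shows that it holds at every DGP for both classes of priors.

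\begin{assumption}[Prior]\label{as:prior}
The slack satisfies $t_n\ge\hat u_n+c_n$ for all $n$ and all samples, and $t_n\to0$ almost surely.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:dgp}--\ref{as:prior} hold.
\begin{enumerate}
\item Fix any $n$ and any $x_1,\dots,x_n$. With $P_0^{(n)}$-probability at least $1-n^{-2}$,
\[
\Pi_n\left(\Gamma_{n,I}(p_0)\subseteq\Gamma^{t_n}_{n,I}(p)\subseteq\Gamma^{2t_n}_{n,I}(p_0)\,\middle|\,Y^{(n)}\right)\ge1-\frac1n .
\]
\item Almost surely, for every $\varepsilon>0$,
\begin{equation}\label{eq:cons}
\Pi_n\left(\dH\big(\Gamma^{t_n}_{n,I}(p),\bar\Gamma_I(p_0)\big)\ge\varepsilon\,\middle|\,Y^{(n)}\right)\longrightarrow0 .
\end{equation}
\item If the model is convex, then \eqref{eq:cons} also holds with $\Gamma_I(p_0)$ or $\Gamma_{n,I}(p_0)$ in place of $\bar\Gamma_I(p_0)$.
\end{enumerate}
\end{theorem}

Part 1 is a finite-sample guarantee that is uniform over $p_0$. By Fubini's theorem, Parts 2 and 3 also hold conditionally on almost every covariate sequence, which is the form used by TW.

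Each of TW's three conditions drops out for a different reason. Uniform convergence follows from \eqref{eq:lip}, even when $f$ jumps. Separation is a consequence of convexity (Lemma \ref{lem:sep}). Hemicontinuity is unnecessary because the slack bounds the posterior error in the kernel norm.

The following corollary is immediate from Part 3 and the inclusion $\Gamma_{n,I}(p)\subseteq\Gamma^{t_n}_{n,I}(p)$.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as:dgp}--\ref{as:prior} hold and the model is convex. Then, almost surely:
\begin{enumerate}
\item For every $\varepsilon>0$, the posterior probability that $\Gamma_{n,I}(p)$ lies in the $\varepsilon$-neighborhood of $\Gamma_{n,I}(p_0)$ tends to one.
\item $\Pi_n(\Gamma^{t_n}_{n,I}(p)=\emptyset\,|\,Y^{(n)})\to\mathbf 1\{\Gamma_I(p_0)=\emptyset\}$.
\end{enumerate}
\end{corollary}

The first part controls one side of the Hausdorff distance for the unrelaxed set. TW's Assumptions 6.1 and 6.3 control the other side directly. In the setting of the corollary, their Theorem 4 therefore holds without Assumptions 5.2(b) and 6.2. The second part is a misspecification diagnostic that remains valid in the models of Proposition \ref{prop:fail}.

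\subsection{Verifying Assumption \ref{as:prior}.}\label{sec:verify}
Let $KL(p_0,p)=E\log\{Y_1'p_0(X_1)/Y_1'p(X_1)\}$. We say that $p_0$ is in the Kullback--Leibler support of $\Pi$ if $\Pi(KL(p_0,p)<\eta)>0$ for all $\eta>0$.

\begin{proposition}\label{prop:kl}
Suppose Assumption \ref{as:dgp} holds.
\begin{enumerate}
\item If $p_0$ is in the Kullback--Leibler support of $\Pi$, then $t_n=\hat u_n+c_n$ satisfies Assumption \ref{as:prior}.
\item For every $P_X$, the Kullback--Leibler support of each prior in Section \ref{sec:gp} contains every PMF.
\end{enumerate}
\end{proposition}

For the multinomial logit prior, there is a much stronger bound. It makes no reference to a DGP.

\begin{theorem}\label{thm:stein}
Let $\Pi$ be the multinomial logit prior and let $\rho=1+\sigma^{-2}\log K$. For every $n$, every data set, and every $s\in[0,1)$,
\begin{equation}\label{eq:stein}
\int\exp\left(sn\nk{p-Y}^2\right)d\Pi_n(p\,|\,Y^{(n)})\le(1-s)^{-\rho}.
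\end{equation}
Consequently, Assumption \ref{as:prior} holds for the deterministic slack
\[
t_n=\sqrt{2(\rho+\log n)/n}+c_n .
\]
\end{theorem}

The right side of \eqref{eq:stein} is the moment generating function of a Gamma$(\rho,1)$ variable. It does not depend on the covariate dimension or on the smoothness of the kernel. Together with Lemma \ref{lem:noise}, it shows that the posterior contracts at rate $n^{-1/2}$ in the kernel norm, uniformly over all PMFs and all covariate values.

\setcounter{example}{0}
\begin{example}[Continued]
Suppose that the model contains the equality $q_1=m(x,\gamma)$, that $\Gamma$ is convex, and that $\Gamma_I(p_0)=\{\gamma_0\}$. Let $m$ have uniformly bounded first and second derivatives in $\gamma$. Let the entries of $\dot m(X)=\nabla_\gamma m(X,\gamma_0)$ be linearly independent in $L^2(P_X)$.

The matrix $n^{-2}\sum_{i,j}\kappa(x_i,x_j)\dot m(x_i)\dot m(x_j)'$ converges almost surely, and its limit is positive definite by nondegeneracy. A Taylor expansion then gives constants $c,C>0$ such that, for large $n$,
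\[
Q_n(\gamma,p_0)\ge c|\gamma-\gamma_0|-C|\gamma-\gamma_0|^2 .
\]
By Theorems \ref{thm:main} and \ref{thm:stein}, the multinomial logit posterior for $\Gamma^{t_n}_{n,I}(p)$ contracts to $\{\gamma_0\}$ at rate $\sqrt{\log n/n}$. With continuous covariates, the unrelaxed set is empty under the same posterior.
\end{example}

\subsection{Necessity of Convexity.}
An \emph{estimator} is a random compact set $\hat\Gamma_n\subseteq\Gamma$ that depends measurably on the sample and, possibly, on independent randomization. A posterior draw of a set is an estimator in this sense.

\begin{theorem}\label{thm:iff}
Suppose Assumptions \ref{as:dgp} and \ref{as:model} hold, and fix $P_X$. Let $\Pi$ be either prior from Section \ref{sec:gp}, with $t_n=\hat u_n+c_n$. The following are equivalent.
\begin{enumerate}
\item The model is convex under $P_X$.
\item For every PMF $p_0$ and every $\varepsilon>0$, $\Pi_n(\dH(\Gamma^{t_n}_{n,I}(p),\Gamma_I(p_0))\ge\varepsilon\,|\,Y^{(n)})\to0$ almost surely.
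\item Some sequence of estimators satisfies $\dH(\hat\Gamma_n,\Gamma_I(p_0))\to0$ in probability for every PMF $p_0$.
\end{enumerate}
\end{theorem}

The estimator in Part 3 may use knowledge of $P_X$. By Lemma \ref{lem:geom}, the target may equally be $\Gamma_{n,I}(p_0)$. Thus, in a nonconvex model, every consistency theorem must restrict $p_0$, whatever prior or criterion it uses. A simple nonconvex model is $|p_1(X)-1/2|\ge\gamma$, with $\Gamma=[0,1/2]$ and $X$ continuous.

\section{Extensions}\label{sec:ext}
This section derives rates for moment inequalities, including sign restrictions. Violations may occur on small sets of covariates, so we use a norm that is sensitive at all scales.

\subsection{Rates of Contraction.}

\begin{assumption}[Moments]\label{as:mom}
For each $j\le d_f$, $f_j(x,q,\gamma)=g_j(x,\gamma)'q$ with $|g_j|\le1$. There is $V_0<\infty$ such that, for all $n$ and $x_1,\dots,x_n$, some $\Gamma_n\subseteq\Gamma$ with at most $(n+1)^{V_0}$ points satisfies
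\[
\sup_{\gamma\in\Gamma}\min_{\tilde\gamma\in\Gamma_n}\max_{i\le n,\,j\le d_f}|g_j(x_i,\gamma)-g_j(x_i,\tilde\gamma)|\le1/n .
\]
\end{assumption}

The covering condition holds in Example \ref{ex:cmi} if $g_j$ is Lipschitz in $\gamma$, uniformly in $x$. It holds in Example \ref{ex:sign} if $c_j$ is affine in $\gamma$ on each of finitely many fixed regions, because only polynomially many sign patterns then occur.

Fix $J\ge2d$. Let $\mathcal A$ consist of the intersections of $\mathcal X$ with $J$ open or closed half-spaces. By Sauer's lemma, $\mathcal A$ picks out at most $(n+1)^{J(d+1)}$ subsets of $\{x_1,\dots,x_n\}$. Let $\mathcal A_n\subset\mathcal A$ contain one set for each such subset, and define the instruments
\[
\mathcal G_n=\{\mathbf 1_Ae_k,\ \mathbf 1_Ag_j(\cdot,\gamma):A\in\mathcal A_n,\ k\le K,\ j\le d_f,\ \gamma\in\Gamma_n\}.
\]
There is a constant $V$ such that $\mathcal G_n$ has at most $(n+1)^V$ elements for all $n$. Set
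\[
\ns{v}=\max_{h\in\mathcal G_n}\frac{\left|\sum_{i\le n}h(x_i)'v_i\right|}{\sqrt{n\,(2+\sum_{i\le n}|h(x_i)|^2)}} .
\]

We next define the prior. A \emph{random tilt} $T$ replaces $p_k$ by $p_ke^{\theta h_k}/\sum_jp_je^{\theta h_j}$. Here $\theta\sim\mathcal N(0,1)$. Independently, an index $m\ge1$ is drawn with probability $1/(m(m+1))$, and $h$ is drawn uniformly from $\mathcal G_m$.

Take any prior $\Pi$, such as TW's, and any $a\in(0,1)$. Let $\Pi^*$ be the law of a draw from $\Pi$ after $N$ independent tilts, where $\Pr(N=l)=(1-a)a^l$ for $l\ge0$. This prior is within total variation distance $a$ of $\Pi$. It depends on the covariate sequence, as TW allow, but not on $n$.

\begin{proposition}\label{prop:tilt}
Suppose Assumption \ref{as:mom} holds. For every $n$ and every data set,
\begin{equation}\label{eq:tilt}
\int\exp\left(n\ns{p-Y}^2\right)d\Pi^*_n(p\,|\,Y^{(n)})\le(n+1)^{V+3}/a .
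\end{equation}
For every $p_0$, the $P_0^{(n)}$-expectation of $\exp(n\ns{p_0-Y}^2)$ is at most $(n+1)^{V+3}$.
\end{proposition}

Define $Q_n^*$ as in \eqref{eq:crit}, using $\ns{\cdot}$, and let
\[
\tau_n^2=\frac{\log((n+1)^{V+5}/a)}{n},\qquad\Gamma^*_{n,I}(p)=\{\gamma\in\Gamma:Q^*_n(\gamma,p)\le2\tau_n\}.
\]
Write $f_{0,j}(x,\gamma)=f_j(x,p_0(x),\gamma)$. The rate depends on the size and extent of violations, as measured by
\[
W(\gamma)=\sup\{s^2P_X(A):s\in(0,1],\ A\in\mathcal A,\ j\le d_f,\ f_{0,j}(\cdot,\gamma)\le-s\text{ on }A\}.
\]

\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{as:dgp}, \ref{as:model}, and \ref{as:mom} hold. There is a constant $C=C(V,J,d,a)$ such that the following hold for almost every covariate sequence.
\begin{enumerate}
\item There is $n_0$, not depending on $p_0$, such that for $n\ge n_0$, with $P_0^{(n)}$-probability at least $1-n^{-2}$,
\[
\Pi_n^*\left(\Gamma_{n,I}(p_0)\subseteq\Gamma^*_{n,I}(p)\subseteq\left\{\gamma:W(\gamma)\le\frac{C\log n}{n}\right\}\,\middle|\,Y^{(n)}\right)\ge1-n^{-2}.
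\]
\item The posterior for $\Gamma^*_{n,I}(p)$ is almost surely Hausdorff consistent for $\Gamma_I(p_0)$.
\item Suppose that $\Gamma_I(p_0)\neq\emptyset$ and $W(\gamma)\ge c\dist(\gamma,\Gamma_I(p_0))^{2+r}$ on $\Gamma$, for some $c>0$ and $r\ge0$. Then, almost surely,
\[
\Pi_n^*\left(\dH\big(\Gamma^*_{n,I}(p),\Gamma_I(p_0)\big)>\left(\frac{C\log n}{cn}\right)^{1/(2+r)}\,\middle|\,Y^{(n)}\right)\longrightarrow0 .
\]
\end{enumerate}
Parts 2 and 3 also hold when the Hausdorff distance is taken to $\Gamma_{n,I}(p_0)$.
\end{theorem}

Neither the prior nor the slack depends on $c$ or $r$. The condition in Part 3 involves $p_0$ alone. By contrast, TW's Proposition 3 imposes an error bound on a whole neighborhood of $p_0$.

\setcounter{example}{0}
\begin{example}[Continued]
Let $f_{0,j}(\cdot,\gamma)$ be H\"older with exponent $\beta\in(0,1]$, uniformly in $\gamma$. Suppose that every cube of side $b\le1$ centered in $\mathcal X$ has probability at least a constant times $b^{d_0}$. Let $\delta(\gamma)=\sup_{j,x}\max\{-f_{0,j}(x,\gamma),0\}$ be the largest violation. A violation of at least $\delta/2$ persists on a cube with side of order $\delta^{1/\beta}$, so $W\gtrsim\delta^{2+d_0/\beta}$. If $\delta(\gamma)\gtrsim\dist(\gamma,\Gamma_I(p_0))$, the rate is therefore
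\[
(\log n/n)^{\beta/(2\beta+d_0)} .
\]
The posterior adapts to both $\beta$ and the intrinsic dimension $d_0$.

The bound on $\delta$ holds if $\Gamma$ is convex, $f$ is concave in $\gamma$, and $f_{0,j}(\cdot,\gamma^\circ)\ge\eta>0$ for some $\gamma^\circ$ and all $j$. Indeed, $(\eta\gamma+\delta\gamma^\circ)/(\eta+\delta)$ then lies in $\Gamma_I(p_0)$.
\end{example}

\begin{example}[Continued]
In Manski's model, the restrictions are $\mathbf 1\{x'\gamma<0\}(1/2-q_1)\ge0$ and $\mathbf 1\{x'\gamma>0\}(q_1-1/2)\ge0$, and $\Gamma$ is the unit sphere. Let $d\ge2$, and let $X$ have a density bounded away from zero on the unit ball. Suppose that $p_{0,1}(x)-1/2$ has the sign of $x'\gamma_0$ and absolute value at least a constant times $|x'\gamma_0|$.

If $\gamma$ makes an angle $\vartheta$ with $\gamma_0$, then $\{x'\gamma<0,\ x'\gamma_0\ge\frac12\sin(\vartheta/4)\}$ has probability at least a constant times $\vartheta$. Hence $W(\gamma)\gtrsim\vartheta^3$. The rate is $(\log n/n)^{1/3}$ for every $d$, even if $p_0$ is discontinuous.
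\end{example}

\subsection{Optimality.}
The last result gives a minimax bound and a bound at each fixed $p_0$. Let $P_p$ be the law of the data when the PMF is $p$, and let
\[
D(\gamma)^2=E\left[\dist(p_0(X),C(X,\gamma))^2\right].
\]

\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{as:dgp}, \ref{as:model}, and \ref{as:mom} hold.
\begin{enumerate}
\item Let $K=2$, $\Gamma=[0,1]$, $f=q_1-\gamma$, and let $X$ be uniform on $[0,1]^d$. For $\beta\in(0,1]$, let $\mathcal P_\beta$ contain the PMFs with $|p_1(x)-p_1(\tilde x)|\le|x-\tilde x|^\beta$. There is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{\hat\Gamma_n}\sup_{p\in\mathcal P_\beta}P_p\left(\dH(\hat\Gamma_n,\Gamma_I(p))\ge c(\log n/n)^{\beta/(2\beta+d)}\right)\ge\frac12 .
\]
\item Suppose every coordinate of $p_0$ is at least $\underline p>0$. If $P_p(\gamma\in\hat\Gamma_n)\ge1-\alpha$ for all $p$ and all $\gamma\in\Gamma_I(p)$, then
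\[
P_{p_0}(\gamma\in\hat\Gamma_n)\ge1-\alpha-D(\gamma)\sqrt{n/(2\underline p)}\quad\text{for all }\gamma\in\Gamma .
\]
\item Suppose there is $c\in(0,1]$ such that:
\begin{enumerate}[label=(\alph*)]
\item $c\dist(p_0(x),C(x,\gamma))\le\max_j\max\{-f_{0,j}(x,\gamma),0\}$ for all $x$ and $\gamma$;
\item for all $j$, $\gamma$, and $s\in(0,1]$, some $A\in\mathcal A$ satisfies $f_{0,j}(\cdot,\gamma)\le-cs$ on $A$ and $P_X(A)\ge cP_X(f_{0,j}(X,\gamma)\le-s)$.
\end{enumerate}
Then there is $C'$ such that, for $n\ge2$, $W(\gamma)\le C\log n/n$ implies $D(\gamma)\le C'\log n/\sqrt n$.
\end{enumerate}
\end{theorem}

Part 1 shows that the H\"older rate is exact, including the logarithm. By Part 2, a procedure that is valid for all PMFs has only trivial power against parameters with $D(\gamma)=o(n^{-1/2})$. By Part 3, the posterior simultaneously excludes all parameters with $D(\gamma)>C'\log n/\sqrt n$.

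Condition (b) holds, for example, if $X$ has a density bounded away from zero and infinity on a convex set $\mathcal X$ and $f_{0,j}$ is convex in $x$. By John's theorem, each violation set then contains a parallelepiped with a fixed fraction of its volume.

\section{Conclusion}\label{sec:conc}
Whether the identified set of a discrete response model can be learned at every DGP depends only on convexity of the acceptance sets. When it can be learned, standard GP posteriors learn it through a shrinking level set of a kernel criterion. No separation, hemicontinuity, or smoothness condition is needed. For moment inequalities, adding random tilts to the prior also gives adaptive and optimal rates. We have not studied numerical performance, and efficient computation for the multiscale procedure is left for future work.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

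Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica}, 81, 609--666.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics}, 181, 92--116.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica}, 79, 1785--1821.

B{\l}asiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. \emph{Innovations in Theoretical Computer Science}.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 323--375.

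Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Annals of Statistics}, 43, 2353--2383.

Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica}, 75, 1243--1284.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory}, 34, 186--227.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22, 106--117.

Giacomini, R. and Kitagawa, T. (2021). Robust Bayesian inference for set-identified models. \emph{Econometrica}, 89, 1519--1556.

Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Khan, S., Komarova, T. and Nekipelov, D. (2026). Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200.

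Khan, S., Ponomareva, M. and Tamer, E. (2023). Identification of dynamic binary response models. \emph{Journal of Econometrics}, 237.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18, 191--219.

Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. \emph{Quantitative Economics}, 7, 329--366.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics}, 31, 140--150.

Liao, Y. and Simoni, A. (2019). Bayesian inference for partially identified smooth convex models. \emph{Journal of Econometrics}, 211, 338--360.

Manski, C. F. (1985). Semiparametric analysis of discrete response. \emph{Journal of Econometrics}, 27, 313--333.

Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica}, 70, 519--546.

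Muandet, K., Jitkrittum, W. and K\"ubler, J. (2020). Kernel conditional moment test via maximum moment restriction. \emph{Uncertainty in Artificial Intelligence}.

Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4, 10--26.

Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies}, 70, 147--165.

Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

Vovk, V. (2007). Non-asymptotic calibration and resolution. \emph{Theoretical Computer Science}, 387, 77--89.
\par\endgroup

\appendix
\section{Proofs of Main Results}

Probability spaces are completed throughout, and $P_n$ is the empirical distribution of the covariates. We use three facts from Kechris (1995, Theorems 21.10, 18.1, and 24.14).
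\begin{enumerate}[label=(F\arabic*)]
\item The projection of a Borel set is universally measurable.
\item A Borel subset of a product of Polish spaces has a universally measurable selection defined on its projection.
\item A pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity.
\end{enumerate}
Fact (F1) covers the sets of covariate values that appear below. We replace them by Borel subsets of equal probability, and we replace selections by Borel versions.

\subsection{Preliminary Lemmas}
For $\gamma\in\Gamma$ and an integer $r\ge1$, let
\[
U_r(\gamma)=\{\tilde\gamma\in\Gamma:|\tilde\gamma-\gamma|\le1/r\},\qquad C_r(x,\gamma)=\bigcup_{\tilde\gamma\in U_r(\gamma)}C(x,\tilde\gamma).
\]
By Assumption \ref{as:model}, the sets $C_r(x,\gamma)$ are compact and decrease to $C(x,\gamma)$. Therefore
\begin{equation}\label{eq:usc}
\text{every open set containing }C(x,\gamma)\text{ contains }C_r(x,\gamma)\text{ for large }r.
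\end{equation}

\begin{lemma}\label{lem:geom}
Suppose Assumptions \ref{as:dgp} and \ref{as:model} hold, and let $p$ be a PMF.
\begin{enumerate}
\item The set $\Gamma_I(p)$ is compact. Almost surely, $p(X_i)\in C(X_i,\gamma)$ for all $i$ and all $\gamma\in\Gamma_I(p)$. The same statements hold for $\bar\Gamma_I(p)$ and $\bar C$.
\item Let $S\subseteq\Gamma\setminus\Gamma_I(p)$ be compact. There are finitely many Borel sets $E_l$ of positive probability such that each $\gamma\in S$ has an index $l$ with $p(x)\notin C(x,\gamma)$ for all $x\in E_l$.
\item $\dH(\Gamma_{n,I}(p),\Gamma_I(p))\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $x$, the correspondence $C(x,\cdot)$ has a closed graph. So does $\bar C(x,\cdot)$, by Carath\'eodory's theorem and compactness of $\Delta$. A countable union of null sets is null. Applying this to a convergent sequence of parameters shows that both sets are closed. Applying it to a countable dense subset of each set proves the rest of Part 1.

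For Part 2, let $\gamma\in S$. The event $\{p(X)\notin C(X,\gamma)\}$ has positive probability and is the union over $r$ of the events $\{p(X)\notin C_r(X,\gamma)\}$. One of these has positive probability, and it excludes all of $U_r(\gamma)$. Finitely many such neighborhoods cover $S$.

For Part 3, apply Part 2 to $S=\{\gamma\in\Gamma:\dist(\gamma,\Gamma_I(p))\ge\varepsilon\}$ for rational $\varepsilon>0$. Almost surely, each $E_l$ contains some $X_i$, so $\Gamma_{n,I}(p)\cap S=\emptyset$ for large $n$. Part 1 gives $\Gamma_I(p)\subseteq\Gamma_{n,I}(p)$.
\end{proof}

Call a sequence of seminorms $\|\cdot\|_n$ \emph{rich} if there is a set of real functions $h$, dense in $L^1(P_X)$, each of which has a constant $M_h<\infty$ with
\begin{equation}\label{eq:rich}
\Big|\frac1n\sum_{i\le n}h(x_i)v_i\Big|\le M_h\|v\|_n\quad\text{for all }n,\ x_1,\dots,x_n,\text{ and }v.
\end{equation}
The kernel seminorms are rich. The Cauchy--Schwarz inequality gives \eqref{eq:rich} for every $h$ in the reproducing kernel Hilbert space of $\kappa$, with $M_h$ equal to its norm. That space is dense in $L^2(P_X)$: any $g$ orthogonal to it satisfies $\iint\kappa(x,\tilde x)g(x)g(\tilde x)\,dP_X\,dP_X=0$, and so vanishes by nondegeneracy.

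\begin{lemma}\label{lem:sep}
Suppose Assumptions \ref{as:dgp} and \ref{as:model} hold, and define $Q_n$ by \eqref{eq:crit} using any rich seminorms. Almost surely, for every $\varepsilon>0$,
\[
\liminf_{n\to\infty}\ \inf\{Q_n(\gamma,p_0):\gamma\in\Gamma,\ \dist(\gamma,\bar\Gamma_I(p_0))\ge\varepsilon\}>0 .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to find, for each $\gamma\notin\bar\Gamma_I(p_0)$, a neighborhood on which $Q_n(\cdot,p_0)$ is almost surely bounded away from zero for large $n$. Step 1 finds violations that cannot cancel. Step 2 shows that the seminorm detects them.

\step{1} We construct $r$, $\delta>0$, and a Borel set $E$ with $P_X(E)>0$ such that
\begin{equation}\label{eq:nocancel}
\Big|\frac1n\sum_{i\le n}\mathbf 1_E(x_i)\big(p_0(x_i)-\tilde p(x_i)\big)\Big|\ge\delta P_n(E)
\end{equation}
for every PMF $\tilde p$ with $\Gamma_{n,I}(\tilde p)\cap U_r(\gamma)\ne\emptyset$.

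Suppose first that $p_0(x^*)\notin C(x^*,\gamma)$ for some atom $x^*$. By \eqref{eq:usc}, there are $r$ and $\delta>0$ with $\dist(p_0(x^*),C_r(x^*,\gamma))\ge\delta$. Take $E=\{x^*\}$. All terms in \eqref{eq:nocancel} with $x_i\in E$ are equal, so the bound holds.

Otherwise, $p_0(X)\notin\conv C(X,\gamma)$ with positive probability. Fix a countable dense set of unit vectors. For each $x$ in this event, strict separation and \eqref{eq:usc} give a vector $w$ in that set, a rational $\delta>0$, and an integer $r$ such that
\[
w'(p_0(x)-q)>\delta\quad\text{for all }q\in C_r(x,\gamma).
\]
There are countably many triples $(w,\delta,r)$, so one of them works on a set $E$ of positive probability. Taking the inner product with $w$ gives \eqref{eq:nocancel}.

\step{2} Choose $h$ satisfying \eqref{eq:rich} with $\int|h-\mathbf 1_E|\,dP_X\le\delta P_X(E)/4$. The simplex has diameter $\sqrt2$, so every $\tilde p$ as above satisfies
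\[
M_h\|p_0-\tilde p\|_n\ge\delta P_n(E)-\sqrt2\int|h-\mathbf 1_E|\,dP_n .
\]
The right side does not depend on $\tilde p$. By the strong law, it almost surely exceeds $\delta P_X(E)/2$ for large $n$. This bounds $Q_n(\cdot,p_0)$ from below on $U_r(\gamma)$.
\end{proof}

\begin{lemma}\label{lem:noise}
Fix the covariates, and let $Z_1,\dots,Z_n$ be independent and $\Delta$-valued. Then $E\nk{Z-EZ}^2\le1/n$, and $\Pr(\nk{Z-EZ}>n^{-1/2}+s)\le e^{-ns^2}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Cross terms have mean zero, and $\kappa(x_i,x_i)E|Z_i-EZ_i|^2\le1$. This gives the first bound. Changing one $Z_i$ changes the seminorm by at most $\sqrt2/n$, so McDiarmid's inequality gives the second.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}, \ref{thm:stein}, and \ref{thm:iff}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Step 1 places the posterior sets between two level sets at $p_0$. Steps 2 and 3 compare those level sets with $\bar\Gamma_I(p_0)$.

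\step{1} By Lemma \ref{lem:noise}, $\nk{Y-p_0}\le c_n-n^{-1/2}$ with $P_0^{(n)}$-probability at least $1-n^{-2}$. On this event, the posterior assigns mass at least $1-1/n$ to
\[
\nk{p-p_0}\le\hat u_n+c_n-n^{-1/2}\le t_n-n^{-1/2}.
\]
For such $p$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:sandwich}
\Gamma^{1/\sqrt n}_{n,I}(p_0)\subseteq\Gamma^{t_n}_{n,I}(p)\subseteq\Gamma^{2t_n}_{n,I}(p_0).
\end{equation}
This proves Part 1. By the Borel--Cantelli lemma, almost surely \eqref{eq:sandwich} has posterior probability at least $1-1/n$ for all large $n$.

\step{2} Almost surely, Lemma \ref{lem:geom}.1 holds for $p_0$, and only atoms occur more than once among the $x_i$. Fix such a sequence and any $\gamma\in\bar\Gamma_I(p_0)$.

Since $p_0(x_i)\in\bar C(x_i,\gamma)$, there are independent $Z_i\in C(x_i,\gamma)$ with $EZ_i=p_0(x_i)$. We take $Z_i=p_0(x_i)$ when $x_i$ is an atom. By Lemma \ref{lem:noise}, some realization satisfies $\nk{Z-p_0}\le n^{-1/2}$. It assigns equal values to equal covariates, so it extends to a PMF $\tilde p$ with $\gamma\in\Gamma_{n,I}(\tilde p)$. Hence $\bar\Gamma_I(p_0)\subseteq\Gamma^{1/\sqrt n}_{n,I}(p_0)$ for all $n$.

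\step{3} By Lemma \ref{lem:sep} and $t_n\to0$, almost surely $\Gamma^{2t_n}_{n,I}(p_0)$ lies in the $\varepsilon$-neighborhood of $\bar\Gamma_I(p_0)$ for large $n$. In particular, it is eventually empty if $\bar\Gamma_I(p_0)$ is empty. With Steps 1 and 2, this proves Part 2. Part 3 follows from $\bar\Gamma_I(p_0)=\Gamma_I(p_0)$ and Lemma \ref{lem:geom}.3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stein}]
Step 1 identifies the kernel distance with the length of the score. Step 2 integrates by parts under the posterior.

\step{1} Let $\mathbf K=(\kappa(x_i,x_j))_{i,j\le n}$ and $S=\sigma\mathbf K^{1/2}\otimes I_K$. Under the prior, the array $b=(B_k(x_i))_{i,k}$ can be written as $Sz$ with $z\sim\mathcal N(0,I_{nK})$. The log-likelihood
\[
\ell(z)=\sum_{i\le n}\Big(Y_i'b_i-\log\sum_{k\le K}e^{b_{ik}}\Big)
\]
is concave and nonpositive, and $\ell(0)=-n\log K$. Its gradient is $G=S(Y-p)$. Writing $R=n\nk{p-Y}^2$, we have $|G|^2=\sigma^2nR$.

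The negative Hessian is $H=S\Omega S$, where $\Omega$ is block diagonal with blocks
\[
\Omega_i=\operatorname{diag}(p(x_i))-p(x_i)p(x_i)'.
\]
Each block has trace at most one. Also $0\le v'\Omega_iv\le|v|^2/2$, because $v'\Omega_iv$ is the variance of a variable with range at most $\sqrt2|v|$. Since $\kappa(x_i,x_i)\le1$, the largest eigenvalue of $\mathbf K$ is at most $n$. Therefore
\begin{equation}\label{eq:three}
\tr H\le\sigma^2n,\qquad G'HG\le\tfrac12\sigma^2n|G|^2,\qquad z'G\le\ell(z)-\ell(0)\le n\log K,
\end{equation}
where the last bound uses concavity.

\step{2} The posterior density of $z$ is proportional to $\exp(\ell(z)-|z|^2/2)$, so its logarithmic gradient is $G-z$. In this step, $E$ denotes posterior expectation.

The vector field $F=e^{sR}G$ is bounded and has bounded derivatives. Integration by parts therefore gives $E[\operatorname{div}F+F'(G-z)]=0$. Moreover,
\[
\operatorname{div}F=-e^{sR}\Big(\tr H+\frac{2s}{\sigma^2n}G'HG\Big).
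\]
Combining these identities with \eqref{eq:three},
\begin{align*}
E[e^{sR}|G|^2]&=E\Big[e^{sR}\Big(\tr H+\frac{2s}{\sigma^2n}G'HG+z'G\Big)\Big]\\
&\le E\big[e^{sR}(\sigma^2n+s|G|^2+n\log K)\big].
\end{align*}
Let $M(s)=Ee^{sR}$. Dividing by $\sigma^2n$ gives $(1-s)M'(s)\le\rho M(s)$. Integrating from $M(0)=1$ proves \eqref{eq:stein}.

Finally, Markov's inequality with $s=1/2$ shows that $R>2(\rho+\log n)$ has posterior probability at most $2^\rho e^{-\rho}/n\le1/n$. Hence $\hat u_n\le\sqrt{2(\rho+\log n)/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Part 1 implies Part 2 by Theorem \ref{thm:main} and Proposition \ref{prop:kl}. Part 2 implies Part 3 by taking a posterior draw as the estimator.

Now suppose that Part 3 holds and the model is not convex. Step 1 builds a compact family of PMFs. Step 2 shows that the identified set is discontinuous everywhere on this family. Step 3 contradicts (F3).

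\step{1} There is $\gamma^*$ such that $C(X,\gamma^*)\ne\emptyset$ a.s., while $C(x,\gamma^*)$ is nonconvex on a Borel set $F$ that has positive probability and contains no atom. A closed nonconvex set omits the midpoint of two of its points. By (F2), there are PMFs $p^0$ and $p^1$ with the following properties:
\begin{itemize}
\item both lie in $C(X,\gamma^*)$ a.s., and they agree outside $F$;
\item their midpoint $p^*=(p^0+p^1)/2$ lies outside $C(X,\gamma^*)$ a.s.\ on $F$.
\end{itemize}
Let $\mathcal U$ be the set of $[0,1]$-valued elements of $L^2(F,P_X)$. In the weak topology, $\mathcal U$ is compact and metrizable. For $u\in\mathcal U$, let $p^u=p^0+u(p^1-p^0)$ on $F$ and $p^u=p^0$ elsewhere. Define
\[
\phi(u)=\min\{1,\dist(\gamma^*,\Gamma_I(p^u))\}.
\]

\step{2} If $u$ is an indicator function, then $\gamma^*\in\Gamma_I(p^u)$, so $\phi(u)=0$. Since $P_X$ is atomless on $F$, Lyapunov's convexity theorem shows that indicators are weakly dense in $\mathcal U$.

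Next, $\gamma^*$ is outside the compact set $\Gamma_I(p^*)$. Hence there is $c\in(0,1)$ such that $S=\{\gamma\in\Gamma:|\gamma-\gamma^*|\le c\}$ is disjoint from $\Gamma_I(p^*)$. Apply Lemma \ref{lem:geom}.2 to $p^*$ and $S$ to obtain $E_1,\dots,E_m$. Given $\eta>0$, choose $E_l'\subseteq E_l$ with $P_X(E_l')>0$ and $P_X(E_l'\cap F)\le\eta$. This is possible because $F$ has no atoms.

Given $u\in\mathcal U$, let $\tilde u$ equal $1/2$ on $F\cap\bigcup_lE_l'$ and $u$ elsewhere. Then $\int_F(\tilde u-u)^2dP_X\le m\eta$. Also $p^{\tilde u}=p^*$ on every $E_l'$. It follows that $\Gamma_I(p^{\tilde u})\cap S=\emptyset$, so $\phi(\tilde u)\ge c$.

Thus $\{\phi=0\}$ and $\{\phi\ge c\}$ are both dense in $\mathcal U$, and $\phi$ has no point of continuity.

\step{3} Let $\phi_n(u)$ be the expectation of $\min\{1,\dist(\gamma^*,\hat\Gamma_n)\}$ when the PMF is $p^u$. For a bounded measurable function $\psi_n$ that does not depend on $u$,
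\[
\phi_n(u)=\sum_{y_1,\dots,y_n}\int\psi_n(x_1,\dots,x_n,y_1,\dots,y_n)\prod_{i\le n}y_i'p^u(x_i)\,dP_X^{\otimes n}.
\]
Suppose $u_k\to u$ weakly. Each factor $y_i'p^{u_k}$ then converges weakly in $L^2(P_X)$. The products converge weakly in $L^2(P_X^{\otimes n})$, because they are bounded and converge against every product test function. Hence $\phi_n$ is continuous on $\mathcal U$.

Part 3 implies that $\phi_n\to\phi$ pointwise. By (F3), $\phi$ has a point of continuity, which contradicts Step 2.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Step 1 gives the analogue of \eqref{eq:sandwich}. Step 2 relates $Q_n^*$ to $W$, and Step 3 concludes.

\step{1} Apply Markov's inequality to both bounds in Proposition \ref{prop:tilt}. The event $\ns{p-Y}>\tau_n$ has posterior probability at most $n^{-2}$. The event $\ns{p_0-Y}>\tau_n$ has $P_0^{(n)}$-probability at most $n^{-2}$. Outside these events $\ns{p-p_0}\le2\tau_n$, and so
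\begin{equation}\label{eq:sandwich2}
\Gamma_{n,I}(p_0)\subseteq\Gamma^*_{n,I}(p)\subseteq\{\gamma:Q_n^*(\gamma,p_0)\le4\tau_n\}.
\end{equation}

\step{2} Let $Q_n^*(\gamma,p_0)\le4\tau_n$, with minimizer $\tilde p$. Suppose $f_{0,j}(\cdot,\gamma)\le-s$ on $A\in\mathcal A$, where $s\in(0,1]$, and let $N_A=nP_n(A)$.

Some $h\in\mathcal G_n$ agrees on the sample with $\mathbf 1_Ag_j(\cdot,\tilde\gamma)$, where $\tilde\gamma\in\Gamma_n$ approximates $\gamma$ as in Assumption \ref{as:mom}. Since $g_j(x_i,\gamma)'\tilde p(x_i)\ge0$ for all $i$,
\[
sN_A-\sqrt2\le\sum_{i\le n}h(x_i)'\big(\tilde p(x_i)-p_0(x_i)\big)\le4\tau_n\sqrt{n(2+N_A)}.
\]
If $N_A\ge1$, divide by $\sqrt{nN_A}$ and use $\tau_n^2\ge2/n$. This gives $s\sqrt{P_n(A)}\le(4\sqrt3+1)\tau_n\le8\tau_n$. The same bound is trivial if $N_A=0$.

We now use the Vapnik--Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of sets picks out at most $\mathbb S$ subsets of any $2n$ points. Then, with probability at least $1-\delta$, every $A$ in the class satisfies
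\[
P_X(A)-P_n(A)\le2\sqrt{P_X(A)\log(4\mathbb S/\delta)/n}.
\]
Take $\mathbb S=(2n+1)^{J(d+1)}$ and $\delta=n^{-2}$. By the Borel--Cantelli lemma, for almost every covariate sequence and all large $n$,
\[
P_X(A)\le2P_n(A)+4\log(4n^2\mathbb S)/n\quad\text{for all }A\in\mathcal A .
\]
This event does not involve $p_0$. On it, $W(\gamma)\le128\tau_n^2+4\log(4n^2\mathbb S)/n\le C\log n/n$. Together with Step 1, this proves Part 1.

\step{3} By the Borel--Cantelli lemma, almost surely \eqref{eq:sandwich2} has posterior probability at least $1-n^{-2}$ for all large $n$. Lemma \ref{lem:geom}.1 gives $\Gamma_I(p_0)\subseteq\Gamma_{n,I}(p_0)$. Part 3 now follows from Step 2, for either target.

The class $\mathcal A$ contains all boxes, so the indicator of a box satisfies \eqref{eq:rich} for $\ns{\cdot}$ with constant $\sqrt{3K}$. Linear combinations of these indicators are dense in $L^1(P_X)$. Hence the seminorms are rich. The model is convex by Assumption \ref{as:mom}. Part 2 therefore follows from \eqref{eq:sandwich2}, Lemma \ref{lem:sep}, and $\tau_n\to0$, again for either target.
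\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Each step proves the corresponding part. The first is the standard mixture argument from minimax testing.

\step{1} Let $m=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$, and split $[0,1]^d$ into $m^d$ cubes $A$ of side $1/m$. Under the null, let $p_1\equiv1/2$. Under the alternative indexed by $A$, let $p_1=1/2-\delta_A$, where
\[
\delta_A(x)=\tfrac14\dist(x,\mathbb R^d\setminus A)^\beta .
\]
All these PMFs lie in $\mathcal P_\beta$. Since $\Gamma_I(p)=[0,\min_xp_1(x)]$, each alternative moves the identified set by $\frac14(2m)^{-\beta}$.

Let $Z_A$ be the likelihood ratio of alternative $A$ to the null. Under the null, $EZ_AZ_{\tilde A}=1$ for $A\ne\tilde A$, and
\[
EZ_A^2=\Big(1+4\int\delta_A^2\Big)^n\le\exp\big(nm^{-2\beta-d}/4\big)\le n^{1/4}.
\]
The average of the $Z_A$ thus has variance at most $m^{-d}n^{1/4}$. This tends to zero because $d/(2\beta+d)\ge1/3$.

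Hence the total variation distance between the null and the uniform mixture of alternatives tends to zero. For any test between them, the two error probabilities sum to at least $1-o(1)$. Apply this to the test that rejects when $\dH(\hat\Gamma_n,[0,1/2])\ge\frac18(2m)^{-\beta}$.

\step{2} We may assume $D(\gamma)<\infty$. Let $\tilde p(x)$ be the projection of $p_0(x)$ onto $C(x,\gamma)$. Then $\gamma\in\Gamma_I(\tilde p)$, so $P_{\tilde p}(\gamma\in\hat\Gamma_n)\ge1-\alpha$. The $\chi^2$ bound on the Kullback--Leibler divergence gives $KL(\tilde p,p_0)\le D(\gamma)^2/\underline p$. By Pinsker's inequality, the two laws of the sample are within total variation distance $D(\gamma)\sqrt{n/(2\underline p)}$.

\step{3} Condition (b) gives $P_X(f_{0,j}(X,\gamma)\le-s)\le W(\gamma)/(c^3s^2)$. Since $|f_{0,j}|\le1$,
\[
E\big[\max\{-f_{0,j}(X,\gamma),0\}^2\big]\le\frac1n+\int_{n^{-1/2}}^1\frac{2W(\gamma)}{c^3s}\,ds=\frac1n+\frac{W(\gamma)\log n}{c^3}.
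\]
Summing over $j$ and using condition (a) gives $D(\gamma)^2\le d_fc^{-2}(n^{-1}+c^{-3}W(\gamma)\log n)$. The claim follows.
\end{proof}

\section{Proofs of Propositions}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
If $\Gamma_{n,I}(p)\ne\emptyset$, then $(p_1(x_i))_{i\le n}$ lies in the image of $\Gamma$ under the Lipschitz map $\gamma\mapsto(m(x_i,\gamma))_{i\le n}$. For $n>d_\gamma$, this image has Lebesgue measure zero in $\mathbb R^n$. It therefore has prior and posterior probability zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kl}]
Each step proves the corresponding part.

\step{1} Fix $\varepsilon>0$ and $n\ge4/\varepsilon^2$. The posterior probability of $\nk{p-Y}>\varepsilon$ is $I_n/J_n$, where
\[
I_n=\int\mathbf 1\{\nk{p-Y}>\varepsilon\}\frac{L_n(p)}{L_n(p_0)}\,d\Pi(p),\qquad J_n=\int\frac{L_n(p)}{L_n(p_0)}\,d\Pi(p).
\]
Fubini's theorem and Lemma \ref{lem:noise}, applied under each $p$, give $EI_n\le e^{-n\varepsilon^2/4}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $I_n\le e^{-n\varepsilon^2/8}$ for large $n$.

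Let $\eta=\varepsilon^2/16$. For each $p$ with $KL(p_0,p)<\eta$, the strong law gives $e^{n\eta}L_n(p)/L_n(p_0)\to\infty$ almost surely. These $p$ have positive prior mass. Fubini's theorem and Fatou's lemma then give $e^{n\eta}J_n\to\infty$ almost surely.

Thus, almost surely, $I_n/J_n\le e^{-n\eta}\le1/n$ for large $n$, and so $\hat u_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $\hat u_n\to0$ almost surely.

\step{2} For $\eta\in(0,1)$, let $p^\eta_k=(1-\eta)p_{0,k}+\eta/K$. Then $KL(p_0,p^\eta)\le-\log(1-\eta)$. In either parametrization, $p^\eta$ is generated by bounded measurable functions $b_k$.

In both parametrizations, $\log p_k$ has partial derivatives in each $B_j$ that are bounded by one in absolute value. Hence
\[
KL(p_0,p)\le-\log(1-\eta)+\sum_j\|B_j-b_j\|_{L^2(P_X)}.
\]
Each $B_j$ is a centered Gaussian element of the separable Hilbert space $L^2(P_X)$. Its covariance operator is injective by nondegeneracy, so its law charges every ball. The $B_j$ are independent and $\eta$ is arbitrary, which proves the claim.
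\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tilt}]
For $p$ with $L_n(p)>0$, let $\mathcal E(p)=E_T[L_n(Tp)]/L_n(p)$, where $E_T$ averages over one random tilt. Step 1 bounds $\mathcal E(p)$ from below. Step 2 bounds its averages from above.

\step{1} Let $R_h=\sum_{i\le n}h(x_i)'(Y_i-p(x_i))$ and $S_h=\sum_{i\le n}|h(x_i)|^2\le n$. The coordinates of $h(x_i)$ have range at most $\sqrt2|h(x_i)|$. Hoeffding's lemma therefore gives
\[
\frac{L_n(Tp)}{L_n(p)}=\prod_{i\le n}\frac{e^{\theta h(x_i)'Y_i}}{\sum_kp_k(x_i)e^{\theta h_k(x_i)}}\ge\exp\Big(\theta R_h-\frac{\theta^2S_h}4\Big).
\]
The mean of the right side over $\theta\sim\mathcal N(0,1)$ is
\[
(1+S_h/2)^{-1/2}\exp\big(R_h^2/(2+S_h)\big).
\]
Each $h\in\mathcal G_n$ is drawn with probability at least $(n+1)^{-V-2}$. Keeping only the $h$ that attains the maximum in $\ns{p-Y}$ gives
\begin{equation}\label{eq:evalue}
\mathcal E(p)\ge(n+1)^{-V-3}\exp\big(n\ns{p-Y}^2\big).
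\end{equation}

\step{2} Let $\Pi^*T$ be the law of a draw from $\Pi^*$ after one more tilt. Since $N$ is geometric, $\Pi^*=(1-a)\Pi+a\,\Pi^*T$. Therefore
\[
\int\mathcal E(p)\,d\Pi_n^*(p\,|\,Y^{(n)})\le\frac{\int L_n\,d(\Pi^*T)}{\int L_n\,d\Pi^*}\le\frac1a .
\]
With \eqref{eq:evalue}, this proves \eqref{eq:tilt}.

Finally, $\mathcal E(p_0)$ is an average of likelihood ratios, so its $P_0^{(n)}$-expectation is at most one. Applying \eqref{eq:evalue} at $p_0$ proves the second claim.
\end{proof}

\end{document}
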